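# The dependence of gain–loss hedging values on the numéraire

Claude

*Autonomous unpublished manuscript*

The gain–loss hedging value of a European claim changes when gains and losses are counted in another currency, or in units of another portfolio. For markets with a finite best gain–loss ratio in the home currency, we characterize the possible ratios of the two pricing kernels and find sharp closed-form bounds for digital claims. Suppose, for instance, that the physical measure is a martingale measure and the threshold is $\lambda>1$. A digital claim of small probability $\alpha$ is then worth at most $\lambda\alpha$ at home. Its largest value over all numéraires and all discrete-time markets tends to $(\sqrt\lambda-1)^2/(\sqrt\lambda+1)^2$ as $\alpha\to0$. Over markets with continuous prices it is of order $\alpha^{2/(1+\sqrt\lambda)}$. If the event is also unhedgeable, it is of order $\alpha^{2\sqrt\lambda/(1+\lambda)}$.

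**Keywords:** European claims; gain–loss hedging; change of numéraire; orthogonal martingales; sharp inequalities

## 1. Introduction

Gain–loss hedging asks for the least capital with which the seller of a claim can make the expected surplus at least $\lambda$ times the expected shortfall. The criterion is due to Bernardo and Ledoit [4]. Pınar [11] gave a dual representation of the resulting value in multiperiod markets, and Biagini and Pınar [5] developed the duality for semimartingales. These papers fix the unit of account. As noted in [11], discounting by a deterministic bank account is harmless, because the criterion is invariant under positive scalars.

That argument does not cover a random numéraire. Two sellers with the same beliefs, threshold and trading opportunities may quote different prices because they keep their books in different currencies. We ask how far apart their prices can be. Some dependence is to be expected: Koch-Medina, Munari and Šikić [10] showed that a closed convex acceptance set is numéraire invariant only if it simply forbids losses on a fixed event. For quadratic hedging on a finite space, Busching et al. [8] computed the first-order effect of a small change of numéraire. We know of no earlier bound for gain–loss values, beyond the no-arbitrage bounds, that is uniform over numéraires.

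Assuming that the home market has a finite best gain–loss ratio, we prove three results. The first describes all possible ratios of the two pricing kernels by a single inequality. It shows that in discrete time an arbitrarily rare event can keep a price bounded away from zero. The second shows that this cannot happen when prices are continuous, and gives the sharp bound for digital claims. The third treats unhedgeable events under continuous prices. Its bound is the exact supremum over numéraires for every event of an independent Brownian factor in the driftless Black–Scholes market.

The upper bounds for continuous prices use Burkholder's method of separately concave functions [7]; see also [3]. The extremal examples adapt Faraco's staircase laminates [9] and their continuous form in [6]. The exponents of the second result have a known counterpart: with $K$ as defined below, $2K/(K+1)$ is conjugate to Astala's exponent $2K/(K-1)$ for quasiconformal maps [2]. We know of no such counterpart for the third result.

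## 2. Background

The time set is $\{0,\dots,T\}$ or $[0,T]$. The filtration satisfies the usual conditions, $\mathcal F_0$ is trivial and $\mathcal F=\mathcal F_T$. The price process $S=(1,S^1,\dots,S^d)$ is a non-negative semimartingale with $\sup_t|S_t|\in L^1(\mathbb P)$. Its first component is the home currency.

A *numéraire* is a value process $N=1+\int\xi\cdot dS$ with $\inf_tN_t>0$ a.s. and $\sup_t|S_t|/N_t\in L^1(\mathbb P)$. Let $\mathcal G_N$ be the space of terminal gains of bounded simple predictable strategies in $S/N$. For a claim $H\ge0$ with $H/N_T\in L^1(\mathbb P)$ and a threshold $\lambda\ge1$, put

$$
v_N(H)=\inf\Big\{x\ \Big|\ \exists X\in\mathcal G_N:\ \mathbb E^{\mathbb P}\big[(x+X-H/N_T)_+-\lambda(x+X-H/N_T)_-\big]\ge0\Big\}.
$$

Since $N_0=1$, this is an amount of home currency at time zero. The choice $N\equiv1$ is the case studied in [11].

For a positive random variable $\zeta$, write $\operatorname{osc}\zeta=\operatorname{ess\,sup}\zeta/\operatorname{ess\,inf}\zeta$. Let $\mathcal P_N(\lambda)$ be the set of probability measures $\mathbb Q\sim\mathbb P$ under which $S$ and $N$ are martingales and $\operatorname{osc}(N_T\,d\mathbb Q/d\mathbb P)\le\lambda$. We write $\mathcal P(\lambda)$ when $N\equiv1$. The following is the duality of [5,11] applied to $S/N$.

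**THEOREM 1** *With $\max\emptyset=-\infty$, we have $v_N(H)=\max_{\mathbb Q\in\mathcal P_N(\lambda)}\mathbb E^{\mathbb Q}[H]$.*

*Proof* As in Lemma 1 of [11],

$$
w_+-\lambda w_-=\min_{1\le\eta\le\lambda}\eta w. \tag{1}
$$

The $[1,\lambda]$-valued random variables form a weak\* compact convex set. Let $D$ consist of those that annihilate $\mathcal G_N$. By the minimax theorem, the supremum over $X$ of the expectation defining $v_N(H)$ equals $\min_{\eta\in D}\mathbb E^{\mathbb P}[\eta(x-H/N_T)]$. Hence $v_N(H)=\max_{\eta\in D}\mathbb E^{\mathbb P}[\eta H/N_T]/\mathbb E^{\mathbb P}[\eta]$.

Membership in $D$ means that $S/N$ is a martingale under the measure with density $\eta/\mathbb E^{\mathbb P}[\eta]$. By Bayes' rule, the densities $\eta/(N_T\mathbb E^{\mathbb P}[\eta])$, $\eta\in D$, are exactly those of $\mathcal P_N(\lambda)$. ■

It therefore suffices to compare pricing measures. From now on fix $\lambda_0,\lambda\ge1$ with $\lambda_0\lambda>1$, and let

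$$
\mathbb Q_0\in\mathcal P(\lambda_0),\qquad \mathbb Q\in\mathcal P_N(\lambda),\qquad \Lambda=\lambda_0\lambda,\qquad K=\sqrt\Lambda,\qquad \tau=\frac{K-1}{K+1}.
$$

Two sellers with the same threshold correspond to $K=\lambda$. If $\mathbb P$ is a martingale measure, one may take $\mathbb Q_0=\mathbb P$, $\lambda_0=1$ and $K=\sqrt\lambda$.

Write $\mathbb E_0$ for expectation under $\mathbb Q_0$, and $Z$ for the density process of $\mathbb Q$ with respect to $\mathbb Q_0$. Since $\operatorname{osc}(Z_TN_T)\le\Lambda$, there is a constant multiple $M$ of $N$ such that

$$
Y=ZM\ \text{ is a } \mathbb Q_0\text{-martingale with values in }[1,\Lambda]. \tag{2}
$$

A stochastic integral of a martingale is a local martingale whenever it is bounded below [1]. Thus $M$ is a positive $\mathbb Q_0$-local martingale, and $\mathbb E_0[M_T]\le M_0=Y_0$.

In the examples we reverse this construction. Suppose that $\mathbb Q_0$ and $\mathbb Q$ are equivalent martingale measures and (2) holds. Define $\mathbb P$ by

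$$
d\mathbb P/d\mathbb Q_0=Y_T^{\nu}/\mathbb E_0[Y_T^{\nu}],\qquad \nu=\log\lambda_0/\log\Lambda. \tag{3}
$$

Then $\mathbb Q_0\in\mathcal P(\lambda_0)$ and $\mathbb Q\in\mathcal P_N(\lambda)$. If $\lambda_0=1$, then $\mathbb P=\mathbb Q_0$.

Throughout, $A$ is an event with $\mathbb Q_0(A)=\alpha\in(0,1)$. Without a change of numéraire, $\operatorname{osc}Z_T\le\Lambda$, and so

$$
\mathbb Q(A)\le e(\alpha):=\frac{\Lambda\alpha}{1+(\Lambda-1)\alpha}.
$$

## 3. Pricing kernels in two numéraires

*Example 1* Take one period and three states with probabilities $(0.02,0.28,0.70)$. An exchange rate moves from $19$ to $(5,30,15)$, so $\mathbb P$ is a martingale measure. Let $\lambda=4$, and let $H$ pay one unit of home currency in the first state.

The martingale condition on a kernel is $\eta_1=11\eta_2-10\eta_3$. The home value is $0.0704$, attained at $\eta=(4,14/11,1)$. However, the martingale density $(8,4/3,2/3)$ times the exchange rate is $(40,40,10)$. This density is therefore admissible for the foreign seller, whose value is at least $0.16$. Theorem 2 shows that it is exactly $0.16$.

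Our first two bounds have a common form. For $k\in\{K,1/K\}$ put

$$
\tau_k=\frac{k-1}{k+1}=\pm\tau,\qquad \alpha_k=\frac1{2(k+1)}=\frac{1-\tau_k}{4}.
$$

Given functions $\chi_k$ on $(0,\alpha_k]$, define

$$
\Psi(\alpha)=\begin{cases}\chi_K(\alpha),&\alpha\le\alpha_K,\\ e(\alpha),&\alpha_K\le\alpha\le1-\alpha_{1/K},\\ 1-\chi_{1/K}(1-\alpha),&\alpha\ge1-\alpha_{1/K}.\end{cases} \tag{4}
$$

Let $\Psi^d$ and $\Psi^c$ be obtained, respectively, from

$$
\chi^d_k(\alpha)=\frac14\Big(\tau_k+\sqrt{\tau^2+4(1+\tau_k)\alpha}\Big)^2,\qquad
\chi^c_k(\alpha)=\Big(\frac k{k+1}\Big)^2\Big(\frac\alpha{\alpha_k}\Big)^{2/(k+1)}.
$$

Both functions equal $k^2/(k+1)^2$ at $\alpha_k$, so the pieces in (4) join continuously. Note that $\Psi^d(0+)=\tau^2$.

**THEOREM 2**

(a) *In every market,*

$$
\mathbb E_0\left[\frac{(|Z_T-1|-\tau)^2}{Z_T}\right]\le\tau^2. \tag{5}
$$

(b) *Conversely, let $Z_T>0$ have mean one and satisfy (5) on a probability space $(\Omega,\mathcal F,\mathbb Q_0)$. There are a measure $\mathbb P$ and a one-period market $(1,S^1)$ on this space with $\mathbb Q_0\in\mathcal P(\lambda_0)$ and $Z_T\cdot\mathbb Q_0\in\mathcal P_{S^1}(\lambda)$.*

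(c) *Every numéraire satisfies $v_N(1_A)\le\Psi^d(\alpha)$. For each $\alpha$, equality holds in a one-period market with at most three states.*

*Proof* Put $f(z)=(1/z-1)_+-\Lambda(1/z-1)_-$. Since $\Lambda(1-\tau)^2=(1+\tau)^2$,

$$
(1-\tau)^2f(z)=\frac{(|z-1|-\tau)^2}{z}-\tau^2-(z-1).
$$

So (5) is equivalent to $\mathbb E_0[f(Z_T)]\le0$. By (1) and (2),

$$
\mathbb E_0[f(Z_T)]\le\mathbb E_0[Y_T(1/Z_T-1)]=\mathbb E_0[M_T]-Y_0\le0.
$$

This proves (a).

For (b), note that (5) makes $1/Z_T$ integrable. The expression $\mathbb E_0[Y_T(1/Z_T-1)]$ is non-negative for $Y_T=1$, by Jensen's inequality. For $Y_T=1+(\Lambda-1)1_{\{Z_T>1\}}$ it equals $\mathbb E_0[f(Z_T)]\le0$. Choose a convex combination $Y_T$ for which it vanishes, and set

$$
S^1_0=1,\qquad S^1_T=\frac{Y_T}{Z_T\,\mathbb E_0[Y_T]}.
$$

Then $\mathbb E_0[S^1_T]=\mathbb E_0[Z_TS^1_T]=1$, and $1/S_T^1$ is integrable. Take $N=S^1$ and define $\mathbb P$ by (3).

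For (c), let $q=\mathbb Q(A)\ge\alpha$. The function $(|z-1|-\tau)_+^2/z$ is convex. Jensen's inequality on $A$ and on $A^c$, together with (5), gives

$$
F(q):=\frac{(q-\alpha-\tau\alpha)_+^2}{q}+\frac{(q-\alpha-\tau(1-\alpha))_+^2}{1-q}\le\tau^2.
$$

As $F$ is convex and $F(\alpha)=0$, it suffices to check that $F(q)=\tau^2$ for $q=\Psi^d(\alpha)$.

- If $\alpha\le\alpha_K$, then $q-(1+\tau)\alpha=\tau\sqrt q$ and $\sqrt q+2\alpha\le1$. The first term is $\tau^2$ and the second vanishes.
- If $\beta=1-\alpha\le\alpha_{1/K}$, then $r=1-q$ satisfies $(1-\tau)\beta-r=\tau\sqrt r$ and $\sqrt r+2\beta\le1$. The two terms exchange roles.
- In the middle range put $y=1+(\Lambda-1)\alpha$. Then $q/\alpha=\Lambda/y\ge1+\tau$ and $(1-q)/(1-\alpha)=1/y\le1-\tau$. The claim follows from $\alpha f(\Lambda/y)+(1-\alpha)f(1/y)=0$.

For equality, let $Z_T$ be $q/\alpha$ on $A$ and $(1-q)/(1-\alpha)$ on $A^c$, with $q=\Psi^d(\alpha)$. At most one of these values lies in $(1-\tau,1+\tau)$. If one does, split it into the values $1\pm\tau$, keeping its mean. Then (5) holds with equality, and (b) applies. ■

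## 4. Markets with continuous prices

From now on time is continuous and $S$ has continuous paths. The filtration is arbitrary, so $Z$ may jump. Since $Z$, $M$ and $ZM$ are $\mathbb Q_0$-local martingales, $[Z,M]$ is a continuous local martingale of finite variation. Hence $[Z,M]=0$.

In proving upper bounds we may assume that $Y$ stays in a compact subinterval of $(1,\Lambda)$. Indeed, we can increase $\Lambda$ slightly and rescale $M$, and all our bounds are continuous in $\Lambda$.

**LEMMA 1** *Suppose that $Y$ stays in such a subinterval. Let $a$ be a $[0,1]$-valued $\mathbb Q_0$-martingale with $[a,S]=0$. Let $V(a,z,n)\ge0$ be continuous on the set where $0\le a\le1$, $z>0$ and $1\le zn\le\Lambda$. If $V$ is concave in $(a,z)$ and concave in $n$, then*

$$
\mathbb E_0[V(a_T,Z_T,M_T)]\le V(a_0,1,Y_0).
$$

*Proof* First replace $a$ by $\delta+(1-2\delta)a$. Average $V(a+s_0,zs_1,ns_2)$ against a smooth probability density concentrated near $(0,1,1)$. The result is smooth near the range of the process and keeps both concavity properties.

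Apply Itô's formula to it. The mixed terms involving $n$ vanish because $[a,M]=[Z,M]=0$. The other second-order terms are non-positive. So are the jump terms, since jumps move only $(a,Z)$. We obtain a non-negative local supermartingale, hence a supermartingale. Fatou's lemma removes the smoothing and then $\delta$. ■

Fix $k\in\{K,1/K\}$, and put

$$
p=\frac{k+1}{k-1},\qquad \Phi(z)=\frac{(k+1)\big((k+1)z-2k\big)}{k(k-1)}.
$$

Let $\mathcal C$ be the quadrant $(k-1)(z-1)<0<(k-1)(n-1)$. For $z,n>0$ with $y=zn\in[1/K,K]$, define

$$
U(z,n)=\begin{cases}
n^{-p}\,\dfrac{ky-1}{k-1}&\text{in }\mathcal C,\ y\text{ between }1/k\text{ and }1,\\[2mm]
z^{p}\,\dfrac{k-y}{k-1}&\text{in }\mathcal C,\ y\text{ between }1\text{ and }k,\\[2mm]
\dfrac{(k+1)(kz+n)-2k(1+y)}{(k-1)^2}&\text{outside }\mathcal C.
\end{cases}
$$

**LEMMA 2** *The function $U$ is $C^1$ and concave in each variable, and $U(z,n)\ge\Phi(z)_+$.*

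*Proof* We use $(p-1)k=p+1$. The three formulas match to first order:

- On $y=1$ the first two equal $z^p$, with $z$-derivative $kz^{p-1}/(k-1)$.
- On $n=1$ the first and third equal $(kz-1)/(k-1)$, with $n$-derivative $(k+1-2kz)/(k-1)^2$.
- On $z=1$ the last two equal $(k-n)/(k-1)$, with $z$-derivative $k(k+1-2n)/(k-1)^2$.

The first formula is affine in $z$, the second in $n$, and the third in each variable. The remaining second derivatives, for the first and second formulas, are

$$
U_{nn}=p(p+1)n^{-p-2}\,\frac{y-1}{k-1},\qquad U_{zz}=p(p+1)z^{p-2}\,\frac{1-y}{k-1}.
$$

Each is non-positive in its region, because $|p|>1$.

In $\mathcal C$ we have $U\ge0\ge\Phi$. For fixed $z$ the third formula is affine in $y$, so it suffices to examine it at $y=1/k$ and $y=k$. With $c=(k+1)/(k-1)^2$, its values there are

$$
\frac{c(kz-1)^2}{kz}\quad\text{and}\quad\frac{ck(z-1)^2}{z}.
$$

After subtracting $\Phi(z)$ they become

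$$
\frac ck\Big[\frac{(z-1)^2}{z}+2(k-1)^2\Big]\quad\text{and}\quad\frac{c(z-k)^2}{kz}.
$$

All four expressions are non-negative. ■

Sharpness will be shown in the *Brownian market*. Its filtration is generated by independent $\mathbb Q_0$-Brownian motions $W$ and $W'$, and its only stock is $S^1_t=\exp(W_t-t/2)$.

An *$M$-move* from $y$ to $\{y',y''\}$, where $y$ lies between $y'$ and $y''$, occupies a time interval during which $Z$ is constant. It multiplies $M$ by $\mathbb E_0[\zeta\mid\mathcal F_t]$. Here $\zeta$ is a function of the increment of $W$ over the interval, with mean one and values $y'/y$ and $y''/y$. A *$Z$-move* is defined in the same way, with $Z$ and $M$ interchanged and $W'$ in place of $W$.

Finitely many consecutive moves produce martingales $Z$ and $M$ that are bounded and bounded away from zero. Moreover, $M$ is a stochastic integral of $S^1$ and $[Z,S]=0$. If $Y$ stays in $[1,\Lambda]$, then $N=M/M_0$ is a numéraire and $Z_T\cdot\mathbb Q_0\in\mathcal P_N(\lambda)$, with $\mathbb P$ given by (3).

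**THEOREM 3** *If $S$ is continuous, then $v_N(1_A)\le\Psi^c(\alpha)$ for every numéraire. For each $\alpha$, this bound is approached in the Brownian market by suitable $A$ and $N$, with $\mathbb P$ given by (3).*

*Proof* The middle range of (4) follows from Theorem 2. For the other two ranges, let $B$ be an event with $\mathbb Q_0(B)=\beta\le\alpha_k$. Put

$$
s=(\beta/\alpha_k)^{1/p},\qquad \bar y=\frac{k+1}{2k},\qquad t=s\bar y.
$$

The point $(t,1/s)$ lies in the closure of the first region in the definition of $U$, and $U_n$ vanishes there. By concavity,

$$
\max_nU(t,n)=U(t,1/s)=s^p/2=(k+1)\beta.
$$

Apply Lemma 1 with $a$ constant and $V=U(tz,n/(tK))$. By Lemma 2,

$$
\mathbb E_0[\Phi(tZ_T)1_B]\le(k+1)\beta.
$$

This rearranges to $(k-1)\big(\mathbb Q(B)-k\beta/t\big)\le0$, and $k\beta/t=\chi_k^c(\beta)$. The choices $(k,B)=(K,A)$ and $(k,B)=(1/K,A^c)$ give the bound.

In the middle range, one $Z$-move from $1+(\Lambda-1)\alpha$ to $\{1,\Lambda\}$ attains $e(\alpha)$. For the other ranges we describe the moves of $Y/K$. Fix $r$ between $1$ and $k$, start at $\bar y$, and stop whenever $1/k$ or $k$ is reached.

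1. Make a $Z$-move to $\{1/k,1\}$. It reaches $1$ with probability $1/2$.
2. Repeat $m$ times: make a $Z$-move from $1$ to $\{1/k,r\}$, then an $M$-move from $r$ to $\{1,k\}$. Each round returns to $1$ with probability $(k-r)/(kr-1)$.
3. Make a $Z$-move from $1$ to $\{1/k,k\}$. It reaches $k$ with probability $1/(k+1)$.

Let $B$ be the event that step 3 is made and reaches $k$. Then

$$
\mathbb Q_0(B)=\alpha_k\Big(\frac{k-r}{kr-1}\Big)^m,\qquad Z_T=kr^m/\bar y\ \text{ on }B.
$$

Choose $r=r_m$ so that $\mathbb Q_0(B)=\beta$. As $r\to1$ we have $\log\frac{k-r}{kr-1}=-p\log r+O((r-1)^2)$. Hence $r_m^m\to1/s$ and $\mathbb Q(B)\to k\beta/t=\chi_k^c(\beta)$. ■

**COROLLARY 1** *If $S$ is continuous and $\rho>(K+1)/2$, then $v_N(H)\le C\|H\|_{L^\rho(\mathbb Q_0)}$ for all $N$ and $H$, where $C$ depends only on $\rho$ and $K$. No such constant exists for $1\le\rho<(K+1)/2$.*

*Proof* We have $\Psi^c(\alpha)\le C_K\alpha^{2/(K+1)}$. Insert this into $\mathbb E^{\mathbb Q}[H]=\int_0^\infty\mathbb Q(H>x)\,dx$ and use Markov's inequality. The second assertion follows from the sharpness in Theorem 3 as $\alpha\to0$. ■

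## 5. Unhedgeable events

Let $a_t=\mathbb Q_0(A\mid\mathcal F_t)$. We call $A$ *unhedgeable* if $[a,S]=0$. In the Brownian market, every event in $\sigma(W')$ is unhedgeable. The events constructed in the three steps above depend on the stock, so a smaller bound can be expected here. Put

$$
\gamma=\frac{2K}{K^2+1},\qquad L(a)=\Lambda+1+(\Lambda-1)a,\qquad \alpha_*=\frac{\tau}{2K-1},
$$

and define

$$
\Psi^u(\alpha)=\begin{cases}\tau\left(\dfrac{2K^3\alpha}{\tau L(\alpha)}\right)^{\gamma},&\alpha\le\alpha_*,\\[3mm] e(\alpha),&\alpha\ge\alpha_*.\end{cases} \tag{6}
$$

Both expressions equal $\tau$ at $\alpha_*$. We first construct a function to which Lemma 1 applies. We then derive the bound (6) and show that it is sharp.

Let $\theta=1-\gamma=(K-1)^2/(\Lambda+1)$, $x_0=1/(\Lambda+1)$ and $b=1/(K+1)$. Define $g$ on $[x_0,1-x_0]$ by $g(1-x)=g(x)$ and

$$
g(x)=\begin{cases}b(1-b)\Big(\dfrac{x-x_0}{b-x_0}\Big)^{\theta},&x_0\le x\le b,\\[2mm] x(1-x),&b\le x\le1-b.\end{cases}
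$$

Both one-sided derivatives at $b$ equal $\tau$, so $g$ is $C^1$ in the interior. With $u(a)=\big(K(K+1)^2a/L(a)\big)^\gamma$, set

$$
G_1(a,y)=u(a)L(a)\,g\Big(\frac y{L(a)}\Big),\qquad
G_2(a,y)=y-\frac{\big(y+K-K(K+1)a\big)_+^2}{(K+1)^2(1-a)}.
$$

On $[0,1]\times[1,\Lambda]$ let $G=G_1$ in the region

$$
R=\{a\le b,\ y\ge1+(\Lambda-1)a\},
$$

and $G=G_2$ elsewhere. The numerator in $G_2$ is $O((1-a)^2)$ on this rectangle, so $G$ extends continuously by $G(1,y)=y$. Also $G(0,y)=0$.

**LEMMA 3** *The function $G$ is continuous, non-negative and concave, and it is $C^1$ in the interior. The function $G(a,y)/y$ is concave in $y$. On the line $y=1+(\Lambda-1)a$, $0<a<1$, we have $G=\Lambda a$ and $G_y=\tau$.*

*Proof* The square of a non-negative convex function divided by a positive affine function is convex. This gives both concavity properties for $G_2$.

The function $g^{1/\theta}$ is affine on the outer intervals. On $[b,1-b]$ its concavity amounts to $\gamma(1-2x)^2\le2\theta x(1-x)$. This holds with equality at the endpoints, and therefore holds between them. So $g^{1/\theta}$ is concave, and its perspective $L\,g(y/L)^{1/\theta}$ is concave in $(a,y)$. Up to a positive constant,

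$$
G_1=a^\gamma\big[L\,g(y/L)^{1/\theta}\big]^\theta.
$$

This is a weighted geometric mean of non-negative concave functions, and so is concave.

The function $g(x)/x$ is affine on $[b,1-b]$. On the outer intervals its second derivative has the sign of

$$
2-2w-\frac{2K}{(K-1)^2}w^2,\qquad w=\frac{xg'(x)}{g(x)}.
$$

The roots of this quadratic are $(K-1)/K$ and $-(K-1)$. These are the values of $w$ at $b$ and $1-b$, and $w$ decreases on each outer interval. The sign is therefore non-positive, and $G_1/y$ is concave in $y$.

It remains to match the two formulas. We have $L(b)=K(K+1)$, $u(b)=1$ and $u'(b)=2$. On the segment $a=b$, $K\le y\le\Lambda$, both formulas give

$$
G=y-\frac{y^2}{K(K+1)},\qquad G_a=2y-\frac{y^2}{K^2}.
$$

On the line $y=1+(\Lambda-1)a$, substitution gives $G_2=\Lambda a$ and $\partial_yG_2=\tau$. The part of this line in $R$ satisfies $y\le bL(a)$. There $G_1$ is a multiple of $a^\gamma(y-x_0L(a))^\theta$, which is homogeneous of degree one in $(a,y-1)$. Its gradient is thus constant along the line, and at $(b,K)$ we have $G_1=\Lambda b$ and $\partial_yG_1=\tau$.

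So $G$ is $C^1$ in the interior, and piecewise concavity implies concavity. Non-negativity follows from the values at $a=0$ and $a=1$. ■

Let $A$ be unhedgeable. By Lemma 3, we may apply Lemma 1 to $V=G(a,zn)/n$. Its terminal value is $Z_T1_A$, so

$$
\mathbb Q(A)\le G(\alpha,Y_0)/Y_0. \tag{7}
$$

The function $g(x)/x$ is stationary at $x=x_0/\gamma=1/(2K)$. Put $y^*=L(\alpha)/(2K)$. The point $(\alpha,y^*)$ belongs to $R$ exactly when $\alpha\le\alpha_*$. In that case concavity gives

$$
\max_y\frac{G(\alpha,y)}y=\frac{G(\alpha,y^*)}{y^*}=u(\alpha)\,g'\Big(\frac1{2K}\Big)=u(\alpha)\,\tau\Big(\frac{2K^2}{K^2-1}\Big)^\gamma=\Psi^u(\alpha). \tag{8}
$$

Now let $\alpha\ge\alpha_*$ and $y_\alpha=1+(\Lambda-1)\alpha$. At $y_\alpha$, the function $G(\alpha,y)/y$ has value $e(\alpha)$ and derivative $(\tau-e(\alpha))/y_\alpha\le0$. So (7) gives $\mathbb Q(A)\le e(\alpha)$ when $Y_0\ge y_\alpha$. When $Y_0<y_\alpha$, apply Lemma 1 with $y-1+a$ in place of $G$, to get $\mathbb Q(A)\le1-(1-\alpha)/Y_0\le e(\alpha)$. Thus $\mathbb Q(A)\le\Psi^u(\alpha)$ in all cases.

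For the converse, take any $A\in\sigma(W')$ in the Brownian market. The density proportional to $1+(\Lambda-1)1_A$, with $N\equiv1$, attains $e(\alpha)$. So assume $\alpha<\alpha_*$.

The martingale $a$ is continuous and ends in $\{0,1\}$. A *$Z$-move to level $\ell$*, begun at time $\sigma$, now multiplies $Z$ by $1+\kappa(a_t-a_\sigma)$ until $a$ hits $0$ or $\ell$. The point $(a,Y)$ then travels on a straight line selected by the constant $\kappa$. All moves cease if $a$ hits $0$.

Consider the band $0\le a\le b$, $y_-(a)\le y\le y_+(a)$, where $y_-=bL$ and $y_+=(1-b)L$. In the band, $G/y$ is affine in $y$. In the part of $R$ below it, $G$ is linear along rays from $(0,1)$. In the part above it, $G$ is likewise linear along rays from $(0,\Lambda)$.

We first describe an idealized scheme in which $a$ stands still during $M$-moves. Start at $(\alpha,y^*)$. The ray from $(0,1)$ through this point meets the lower edge of the band at a level $b_0\in(\alpha,b)$. Let $b_0<\dots<b_m=b$ be equally spaced.

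1. Make a $Z$-move along this ray to level $b_0$.
2. At level $b_j$, $j<m$, make a $Z$-move to level $b_{j+1}$. Use the ray from $(0,1)$ if the point is on the lower edge, and the ray from $(0,\Lambda)$ if it is on the upper edge. Since $1<y_-(0)<y_+(0)<\Lambda$, the point at level $b_{j+1}$ lies in the band when $m$ is large. Then make an $M$-move to $\{y_-(b_{j+1}),y_+(b_{j+1})\}$.
3. At level $b$ the point is $(b,K)$ or $(b,\Lambda)$. Make a $Z$-move to level $1$ along the corresponding ray. Both rays end at $(1,\Lambda)$.

We follow the expectation of $G(a,Y)/M$. It is unchanged by step 1 and by the $M$-moves. It is also unchanged by step 3, because $G=\Lambda a$ at the start and at both possible ends.

In a $Z$-move of step 2, the restriction of $G$ to the ray is $C^1$ and is linear on $[0,b_j]$. Its second derivative on $[b_j,b_{j+1}]$ is bounded uniformly in $j$ and $m$. Since $\mathbb E_0[1/M]\le\mathbb E_0[Z]=1$, each such move changes the expectation by $O(m^{-2})$. By (8), the idealized scheme gives

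$$
\mathbb E_0[Z_T1_A]=\Psi^u(\alpha)-O(1/m).
$$

To realize the scheme, construct it for some $\Lambda'<\Lambda$ close to $\Lambda$. Rescale $M$ so that all its values of $Y$ lie in $(1,\Lambda)$. Each $M$-move begins at a time $\sigma<T$, since $0<a_\sigma<1$. Perform it, with its idealized factors, on $[\sigma,\sigma+\delta(T-\sigma)]$. If $a$ strays by more than $\varepsilon$ during this interval, abandon all later moves. Otherwise make the next $Z$-move with its idealized coefficient $\kappa$ and target level.

For fixed $m$, every factor is within $O(\varepsilon)$ of its idealized value. So $Y$ stays in $[1,\Lambda]$ for small $\varepsilon$, and we obtain a numéraire and a measure in $\mathcal P_N(\lambda)$ as in Section 4. By continuity of $a$, the probability of abandonment tends to zero with $\delta$.

On $A$, unless the scheme is abandoned, $a$ passes through all the levels. There $Z_T$ is within $O(\varepsilon)$ of the idealized value determined by the outcomes of the $M$-moves. All move times depend on $W'$ alone, so conditionally on $W'$ these outcomes have their idealized law. Hence $\mathbb E_0[Z_T1_A]$ tends to its idealized value as $\delta\to0$ and then $\varepsilon\to0$. Finally, let $m\to\infty$ and $\Lambda'\uparrow\Lambda$. This establishes the following result.

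**THEOREM 4** *If $S$ is continuous and $A$ is unhedgeable, then $v_N(1_A)\le\Psi^u(\alpha)$ for every numéraire. In the Brownian market with $\mathbb P=\mathbb Q_0$ and $\Lambda=\lambda$, every $A\in\sigma(W')$ of probability $\alpha\in(0,1)$ has home value $e(\alpha)$, whereas*

$$
\sup_Nv_N(1_A)=\Psi^u(\alpha).
$$

*Example 2* Let $\mathbb P$ be a martingale measure and $\lambda=4$, so that $\tau=1/3$ and $\gamma=4/5$. The sharp bounds for a digital claim are as follows.

| Setting | $\alpha=10^{-2}$ | $\alpha=10^{-4}$ | As $\alpha\to0$ |
|---|---|---|---|
| Home currency | 0.0388 | 0.00040 | order $\alpha$ |
| Any numéraire, continuous prices, unhedgeable event | 0.0509 | 0.00128 | order $\alpha^{4/5}$ |
| Any numéraire, continuous prices | 0.0681 | 0.00316 | order $\alpha^{2/3}$ |
| Any numéraire, discrete time | 0.1365 | 0.11138 | limit $1/9$ |

These are worst cases. The numéraires that approach the two middle rows are managed funds designed together with the claim, and a given currency may have a much smaller effect. For continuous prices, we have not determined the sharp bound for claims with a general distribution, or for events of a factor partly correlated with the stock.
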